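# A SHORT PROOF OF SERDOBOLSKII'S THEOREM ON THE ESTIMATION OF HIGH-DIMENSIONAL INVERSE COVARIANCE MATRICES

Claude

*Autonomous unpublished manuscript*

This note gives a self-contained proof of Serdobolskii's Theorem 5.3 in [1] and of its corollary: as the regularization vanishes, his estimator of the inverse covariance matrix has a limit quadratic loss that no generalized ridge estimator improves. We assume that the population spectra lie in a fixed segment of $(0,\infty)$ and have a limit distribution, that quadratic forms concentrate, and that the ratio of dimension to sample size has a limit in $(0,1)$. The bound on inverse moments imposed in [1] is not needed.

For each $n$, let $\mathbf x_1,\dots,\mathbf x_N$, $N=N(n)$, be independent copies of a vector $\mathbf x\in\mathbb R^n$ with covariance matrix $\Sigma$, and put

$$C=N^{-1}\sum_{m=1}^N(\mathbf x_m-\bar{\mathbf x})(\mathbf x_m-\bar{\mathbf x})^T .$$

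A shift does not change $C$, so we take $\mathbf E\,\mathbf x=0$. Write $\tau=n^{-1}\mathrm{tr}$, let $F_n$ be the empirical distribution of the eigenvalues of $C$, and let $g_n(w)=\int(w-u)^{-1}dF_n(u)$. The loss of an estimator $\Gamma(C)$ is

$$L_n(\Gamma)=\tau\big[(\Sigma^{-1}-\Gamma(C))^2\big].$$

The estimator of [1] is given by

$$\Gamma^{\rm opt}_{n\varepsilon}(u)=\mathrm{Re}\,\big[(1-n/N)\,w^{-1}+2(n/N)\,g_n(w)\big],\qquad w=u-i\varepsilon,\quad\varepsilon>0. \tag{1}$$

The proof in [1] draws on a separate chapter of spectral theory. It uses an expansion of the expected resolvent, covariance bounds for resolvent entries, the location of the limit spectrum, and the Hölder continuity of $g=\lim g_n$ up to the real axis.

The closest later work is that of Ledoit and Péché [2]. They identify the optimal function for data generated by independent variables with twelve moments, using the boundary regularity of $g$ proved by Silverstein and Choi [3]. The data-driven estimators of [4], [5] build on [2], and [6] obtains rates from local laws under stronger assumptions. Benaych-Georges [7] gives a short Gaussian proof of the resolvent identity needed for estimating $\Sigma$, but does not treat convergence of the loss. The optimal function appears there, and in [8], as the boundary value of a ratio of imaginary parts.

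Our simplification is to take that ratio before passing to the real axis. For every $\varepsilon>0$, the quantity $2y\,\mathrm{Re}\,g(u-i\varepsilon)$, where $y=\lim n/N$, is exactly a weighted average of the bounded function to which it should converge (Lemma 3). Boundedness is then automatic, and convergence follows from Lebesgue differentiation. No spectral density, Hölder estimate or variance bound for resolvents is required, and no theorem on random matrices is quoted.

## Resolvents of the Sample Covariance Matrices

Matrix norms are spectral norms, and $\xrightarrow{P}$ denotes convergence in probability as $n\to\infty$. The assumptions are as follows.

A. The eigenvalues of $\Sigma$ belong to a fixed segment $[c_1,c_2]$ with $c_1>0$.

B. With the supremum taken over non-random real matrices,

$$\delta_n=\sup_{\|\Omega\|\le1}\mathbf E\,\big|n^{-1}\mathbf x^T\Omega\mathbf x-\tau(\Omega\Sigma)\big|\to0 .$$

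C. $n/N\to y\in(0,1)$.

D. The empirical distribution of the eigenvalues of $\Sigma$ converges weakly to a distribution $F_0$.

**Remark 1.** In [1], the parameter $M=\sup_{|\mathbf e|=1}\mathbf E(\mathbf e^T\mathbf x)^4$ is bounded and $\gamma=M^{-1}\sup_\Omega\mathrm{var}(\mathbf x^T\Omega\mathbf x/n)\to0$, where $\Omega$ runs over positive semidefinite matrices of norm one. Splitting the symmetric part of a matrix into its positive and negative parts gives $\delta_n\le2\sqrt{M\gamma}$. Thus the hypotheses of [1] imply A–D. The further hypothesis $\sup_n\mathbf E\,\tau(C^{-6})<\infty$ of [1], which we drop, excludes every population with an atom, since then $C=0$ with positive probability.

The first lemma is the usual leave-one-out computation, as in [9]; see [10] for its use under a condition of type B. For real $w<0$, put

$$G=(wI-C)^{-1},\qquad s_n=1-y+yw\,g_n(w).$$

**LEMMA 1.** *Assume A–C and fix $w<0$. For non-random real matrices $Q$ with norms bounded in $n$,*

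$$\tau\big(Q(C-s_n\Sigma)G\big)\xrightarrow{P}0 .$$

*Proof.* Suppose two positive semidefinite matrices differ by a matrix of rank at most one. Then so do their resolvents $G',G''$ at $w$, which have norms at most $1/|w|$. Hence

$$|\tau(\Omega G')-\tau(\Omega G'')|\le\frac{2\|\Omega\|}{n|w|}. \tag{2}$$

Since $CG=wG-I$, this allows us to replace $C$ throughout by $S=C+\bar{\mathbf x}\bar{\mathbf x}^T=N^{-1}\sum\mathbf x_m\mathbf x_m^T$, at a cost $O(1/n)$.

Let $G_m$ be the resolvent of $S-\mathbf x_m\mathbf x_m^T/N$. It is negative definite and independent of $\mathbf x_m$. The Sherman–Morrison formula gives $G\mathbf x_m=\beta_mG_m\mathbf x_m$, where

$$\beta_m=(1-\mathbf x_m^TG_m\mathbf x_m/N)^{-1}=1+\mathbf x_m^TG\mathbf x_m/N\in(0,1].$$

With $q_m=n^{-1}\mathbf x_m^TG_mQ\mathbf x_m$, it follows that

$$\tau(QSG)=N^{-1}\sum\beta_mq_m,\qquad N^{-1}\sum\beta_m=1+\frac nN\,\tau(SG)=s_n+o(1).$$

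By B, applied conditionally on $G_m$, and by (2),

$$\mathbf E\,|q_m-\tau(Q\Sigma G)|\le\|Q\|\,(\delta_n+2c_2/n)/|w|\to0 .$$

Replacing each $q_m$ by $\tau(Q\Sigma G)$ proves the lemma. □

Let $\mathfrak C$ be the space of continuous real functions on $[0,\infty)$ with a finite limit at infinity, equipped with the uniform norm. We apply Lemma 1 with two choices of $Q$. The first gives the equation of Marchenko and Pastur [11], and the second gives an identity found, in equivalent forms, in [1], [2]. Locating the spectrum through an inverse function is also an idea of [11], developed in [3].

**LEMMA 2.** *Under A–D there are a probability measure $F$ on some half-line $[u_1,\infty)$, $u_1>0$, and a Borel function $a$ with $0\le a\le1/c_1$, such that the following holds.*

1/. *For every $\varphi\in\mathfrak C$,*

$$\tau(\varphi(C))\xrightarrow{P}\int\varphi\,dF,\qquad\tau(\Sigma^{-1}\varphi(C))\xrightarrow{P}\int a\varphi\,dF. \tag{3}$$

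2/. *For $w<0$, the function $g(w)=\int(w-v)^{-1}dF(v)$ satisfies*

$$\int\frac{v\,a(v)}{w-v}\,dF(v)=(1-y)\,g(w)+yw\,g^2(w). \tag{4}$$

*Proof.* Define

$$g_0(\zeta)=\int(\zeta-v)^{-1}dF_0(v),\qquad W(\zeta)=\zeta\,\big(1-y+y\,\zeta g_0(\zeta)\big).$$

Fix $w<0$. Since $0<\zeta g_0(\zeta)<1$ for $\zeta<0$, the equation $W(\zeta)=w$ has a root $\zeta\in[w/(1-y),\,w]$. Put

$$s=w/\zeta,\qquad b=\zeta g_0(\zeta)/w,\qquad Q=(wI-s\Sigma)^{-1}.$$

Then $s=1-y+ywb$, $\|Q\|\le1/|w|$, and $\tau(Q)\to b$ by D. Apply $\tau$ to the identity $G-Q=Q(C-s\Sigma)G$. Lemma 1 and the relation $s_n-s=yw\,(g_n(w)-b)$ give

$$(g_n(w)-b)\,\big[1+y|w|\,\tau(Q\Sigma G)\big]\xrightarrow{P}0 .$$

Both $Q\Sigma$ and $G$ are symmetric and negative definite, so the bracket is at least $1$. Thus $g_n(w)\xrightarrow{P}b$. Lemma 1 with $Q=\Sigma^{-1}$ now yields

$$w\,\tau(\Sigma^{-1}G)-\tau(\Sigma^{-1})=\tau(\Sigma^{-1}CG)\xrightarrow{P}(1-y)\,b+yw\,b^2. \tag{5}$$

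The left sides of (3) therefore have non-random limits for $\varphi=1$ and for $\varphi(u)=(w-u)^{-1}$, $w<0$. By partial fractions, the closed linear span of these functions is an algebra, so it equals $\mathfrak C$ by the Stone–Weierstrass theorem. The two functionals in (3) have norms at most $1$ and $1/c_1$, and hence converge on all of $\mathfrak C$.

By the Riesz theorem their limits are a probability measure $F$ and a measure $\widetilde F$ on $[0,\infty]$, with $0\le\widetilde F\le F/c_1$. Take $a=d\widetilde F/dF$. There is no mass at infinity, because

$$\int\frac{w}{w-u}\,dF(u)=wb=\zeta g_0(\zeta)\to1\quad\text{as }w\to-\infty .$$

This proves (3). In particular $b=g(w)$, and (5) becomes (4).

Finally, $W$ is analytic near $0$, with $W(0)=0$ and $W'(0)=1-y\ne0$. Since $|\zeta|\le|w|/(1-y)$, its local analytic inverse gives our root $\zeta$ for small $w<0$. Hence $g(w)=(\zeta/w)\,g_0(\zeta)$ continues analytically to a disc $|w|<u_1$ and is real on its real diameter. By the Stieltjes inversion formula, $F$ has no mass in $[0,u_1)$. □

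## The Regularized Extremal Function and Local Averages

The limit form of (1) and the extremal function of [1] are

$$\Gamma^{\rm opt}_\varepsilon(u)=\mathrm{Re}\,\Big[\frac{1-y}{u-i\varepsilon}+2y\,g(u-i\varepsilon)\Big],\qquad\Gamma^{\rm opt}(u)=\frac{1-y}{u}+2y\,\mathrm{Re}\,g(u).$$

Here $\mathrm{Re}\,g(u)=\lim_{\varepsilon\to+0}\mathrm{Re}\,g(u-i\varepsilon)$; the existence of this limit $F$-almost everywhere is part of Lemma 4. Put

$$\psi(v)=a(v)-\frac{1-y}{v}\quad(v\ge u_1),\qquad K_\varepsilon(x)=\frac1{x^2+\varepsilon^2}.$$

The function $\psi$ is bounded.

**LEMMA 3.** *Under A–D, for all real $u$ and all $\varepsilon>0$,*

$$2y\,\mathrm{Re}\,g(u-i\varepsilon)=\frac{\int\psi(v)\,K_\varepsilon(u-v)\,dF(v)}{\int K_\varepsilon(u-v)\,dF(v)}. \tag{6}$$

*Proof.* Equation (4) says that $\int v\psi(v)(w-v)^{-1}dF(v)=yw\,g^2(w)$. Letting $w\to-0$ gives $\int\psi\,dF=0$. Add these two equations and divide by $w$:

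$$\int\frac{\psi(v)}{w-v}\,dF(v)=y\,g^2(w). \tag{7}$$

By analyticity, (7) holds for all complex $w\notin[u_1,\infty)$. Take imaginary parts at $w=u-i\varepsilon$. Since $\mathrm{Im}\,(w-v)^{-1}=\varepsilon K_\varepsilon(u-v)$ and $\mathrm{Im}\,g^2=2\,\mathrm{Re}\,g\;\mathrm{Im}\,g$, we obtain (6). □

The convergence of such averages is a case of the relative Fatou theorem [12], and is familiar in kernel regression [13]. We include the standard argument. It uses the differentiation theorem for measures [14, §§1.6–1.7] in the following form. If $F$ is any finite Borel measure on the line, $\psi\in L^1(F)$, and $J_r=[u-r,u+r]$, then for $F$-almost every $u$,

$$r=O(F(J_r)),\qquad\int_{J_r}|\psi(v)-\psi(u)|\,dF(v)=o(F(J_r))\qquad\text{as }r\to+0. \tag{8}$$

**LEMMA 4.** *Under A–D, the function $\Gamma^{\rm opt}$ exists and equals $a$ at $F$-almost every point, and*

$$d(\varepsilon)\stackrel{\rm def}{=}\int(\Gamma^{\rm opt}_\varepsilon-\Gamma^{\rm opt})^2\,dF\to0\quad\text{as }\varepsilon\to+0 .$$

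*Proof.* Fix $u\ge u_1$ satisfying (8). The denominator $D_\varepsilon$ in (6) is at least $F(J_\varepsilon)/(2\varepsilon^2)$, so $D_\varepsilon\to\infty$.

Given $\theta>0$, choose $\rho>0$ so that the integral in (8) is at most $\theta F(J_r)$ for all $r\le\rho$. Every non-empty level set $\{v\in J_\rho:K_\varepsilon(u-v)\ge t\}$ is one of these intervals $J_r$. Integrating over $t>0$, and using $K_\varepsilon(u-v)\le\rho^{-2}$ outside $J_\rho$, we get from (6)

$$|2y\,\mathrm{Re}\,g(u-i\varepsilon)-\psi(u)|\le\theta+\frac{2\sup|\psi|}{\rho^2D_\varepsilon}.$$

Thus $\Gamma^{\rm opt}_\varepsilon(u)\to(1-y)/u+\psi(u)=a(u)$. By (6) again, $|\Gamma^{\rm opt}_\varepsilon|\le1/u_1+\sup|\psi|$ on $[u_1,\infty)$, and bounded convergence completes the proof. □

## Asymptotic Optimality of the Regularized Estimators

Let $\Lambda_{-2}=\int v^{-2}dF_0(v)=\lim\tau(\Sigma^{-2})$. For $\Gamma\in L^2(F)$, the limit risk, written as in Remark 7 of [1, Chapter 5], is

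$$R(\Gamma)=\Lambda_{-2}-\int(\Gamma^{\rm opt})^2dF+\int(\Gamma-\Gamma^{\rm opt})^2dF. \tag{9}$$

It is smallest at $\Gamma=\Gamma^{\rm opt}$.

**Remark 2.** In [1], $\mathrm{Re}\,g(u)$ and $R$ are also written as singular integrals. The proof below does not use these forms, but we check that they agree with ours. By (7), $|g(u-i\varepsilon)|=O(\varepsilon^{-1/2})$, so $F$ has no atoms. Insert the cutoff $(u-v)^2K_\varepsilon(u-v)$ in each of the next two singular integrals and let $\varepsilon\to+0$. Lemma 4 and antisymmetry give

$$\int\frac{dF(v)}{u-v}=\mathrm{Re}\,g(u)\quad F\text{-a.e.},\qquad\iint\frac{\Gamma(u)-\Gamma(v)}{u-v}\,dF(u)\,dF(v)=2\int\Gamma\,\mathrm{Re}\,g\,dF .$$

This cutoff is the average of the sharp cutoffs $|u-v|>r$ over the distribution function $r^2/(r^2+\varepsilon^2)$, $r\ge0$. It therefore reproduces the ordinary integral or the principal value whenever either exists. Substitution turns (9) into formula (12) of [1, Chapter 5]:

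$$R(\Gamma)=\Lambda_{-2}-2(1-y)\int\frac{\Gamma(u)}{u}\,dF(u)+2y\iint\frac{\Gamma(u)-\Gamma(v)}{v-u}\,dF(u)\,dF(v)+\int\Gamma^2dF .$$

**THEOREM.** *If A–D hold, then*

$$\lim_{\varepsilon\to+0}\ \lim_{n\to\infty}\ \mathbf E\,\big|L_n(\Gamma^{\rm opt}_{n\varepsilon})-R(\Gamma^{\rm opt})\big|^2=0 .$$

*Proof.* For a fixed $\Gamma\in\mathfrak C$, expand the square in $L_n$. By (3) and Lemma 4,

$$L_n(\Gamma)\xrightarrow{P}\Lambda_{-2}-2\int a\Gamma\,dF+\int\Gamma^2dF=R(\Gamma). \tag{10}$$

This applies to $\Gamma^{\rm opt}_\varepsilon$, which is continuous and vanishes at infinity.

Fix $\varepsilon>0$ and take $n$ so large that $n<N$. Both $\Gamma^{\rm opt}_{n\varepsilon}$ and $\Gamma^{\rm opt}_\varepsilon$ are bounded by $2/\varepsilon$ and have Lipschitz constants at most $2/\varepsilon^2$. By (3), their difference $\Delta_n(u)$ tends to zero in probability for each $u$, and therefore uniformly on each segment $[0,T]$. Also, $\mathbf E\,F_n((T,\infty))\le\mathbf E\,\tau(C)/T\le c_2/T$. Since $T$ is arbitrary, $\mathbf E\int\Delta_n^2\,dF_n\to0$. The triangle inequality for the Frobenius norm gives

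$$\Big|L_n(\Gamma^{\rm opt}_{n\varepsilon})^{1/2}-L_n(\Gamma^{\rm opt}_\varepsilon)^{1/2}\Big|^2\le\int\Delta_n^2\,dF_n\xrightarrow{P}0 .$$

Together with (9) and (10), this shows that

$$L_n(\Gamma^{\rm opt}_{n\varepsilon})\xrightarrow{P}R(\Gamma^{\rm opt}_\varepsilon)=R(\Gamma^{\rm opt})+d(\varepsilon). \tag{11}$$

These losses do not exceed $(1/c_1+2/\varepsilon)^2$, so (11) also holds in the square mean. The inner limit in the theorem thus equals $d(\varepsilon)^2$, which tends to zero by Lemma 4. □

The class $\mathfrak K^{(3)}$ of generalized ridge estimators in [1] is given by the functions $\Gamma(u)=\int_{t\ge0}(1+tu)^{-1}d\eta(t)$, where $\eta$ is a fixed function of finite variation. By dominated convergence, they all belong to $\mathfrak C$.

**Corollary.** *If A–D hold, then for every $\varepsilon>0$ and every fixed $\Gamma\in\mathfrak C$, the limits in the square mean satisfy*

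$$\underset{n\to\infty}{\mathrm{l.i.m.}}\ L_n(\Gamma^{\rm opt}_{n\varepsilon})\le\underset{n\to\infty}{\mathrm{l.i.m.}}\ L_n(\Gamma)+d(\varepsilon),$$

*where $d(\varepsilon)$ does not depend on $\Gamma$ and tends to zero as $\varepsilon\to+0$. In particular, the estimators* (1) *$\varepsilon$-dominate $\mathfrak K^{(3)}$.*

*Proof.* The losses in (10) are bounded, so they converge in the square mean. Compare (10) with (11) and use $R(\Gamma^{\rm opt})\le R(\Gamma)$. □
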